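# Convergence and Failure of Combinations of Random Weak Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ji and Ma build a majority vote by drawing random hyperplanes and keeping those that beat chance on the "cares," the samples that the current vote has not yet learned. We ask whether this algorithm learns its training set once the required advantage is small enough. On the line it always does, because its mean step is a kernel perceptron step. In the plane it can fail on a ring around a small cluster, and in three dimensions on linearly separable data. For every $\eta>0$ there is a planar training set on which, with probability at least $1-\eta$, the algorithm keeps accepting classifiers while its training error eventually stays above $1-\eta$. We then determine all repairs of the acceptance test. In three or more dimensions, a monotone test, continuous at the endpoints, learns every training set if and only if its odd part is linear in the advantage. In particular, testing each hyperplane on one random care always works, while taking a majority over three cares, or over all of them, does not.**

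***Index Terms*—Weak classifiers, random hyperplanes, majority vote, boosting, kernel perceptron, convergence.**

## I. Introduction

A method for combining weak classifiers has to make two decisions: which samples the next classifier should learn, and how that classifier is found. Ji and Ma [1] make both as simply as possible. The samples with too few correct votes, called cares, get equal weight, and the others get none. Hyperplanes are then drawn at random until one does slightly better than chance on the cares.

The method performed well in their experiments. Their analysis, however, treats classifiers drawn independently from a fixed set, so the cares play no part in it. It leaves open whether the algorithm that was actually run is a boosting algorithm, that is, whether it drives the training error to zero when weak classifiers are always available.

We show that the answer depends on the dimension. The algorithm converges on the line, but in the plane it can end up wrong on almost every training sample. The cause is the nonlinearity of the acceptance test. In three dimensions any such nonlinearity, however slight, is fatal on some training set.

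Section II reviews related work. Sections III and IV describe the weak classifiers and the algorithm. Section V states the results, Section VI concludes, and the Appendixes contain the proofs.

## II. Background

### A. Training Sets

Let $D=[-1,1]^d$. A training set consists of $N$ samples $(x_n,y_n)$, with $x_n$ in the interior of $D$ and $y_n=\pm1$. A point may be repeated, always with the same label. The *edge* of a classifier $h$ under a weighting of the samples is the weighted mean of $y_nh(x_n)$. An error rate of $\frac12-1/\nu$, where $\nu$ is the weakness factor of [1], corresponds to an edge of $2/\nu$.

### B. Previous Work

The algorithm of [1] draws on boosting [2], [3] and on stochastic discrimination [4]. Convergence is known for AdaBoost [5] and for several arcing algorithms [6], whose sample weights depend smoothly on the votes. We know of no convergence proof or counterexample for the algorithm of [1].

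Equal weights on the cares form a subgradient of a hinge loss, so the closest negative results come from nonsmooth optimization. Grubb and Bagnell [7] show that gradient boosting can neglect one of two points forever, using the absolute loss and classifiers that abstain. They also observe stalling with a hinge loss in experiments. Karimireddy *et al.* [8] give convex objectives on which descent along the sign of a subgradient fails. In these counterexamples, the objective or the available directions are designed for the purpose. Here both are prescribed, and only the data can be chosen. The distinction matters: on the line, the algorithm combines a nonsmooth loss with a sign operation and still converges.

Our positive results use Novikoff's perceptron argument [9] in the space of random features [10]. The test on one care is a variant of the doubly stochastic gradient method of Dai *et al.* [11], and removing the bias of a sign by randomization is standard [12]. Its convergence is therefore to be expected. The new contributions are convergence on the line, the counterexamples, and the necessity of linearity.

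### C. Problems to Tackle

1) For which training sets does the algorithm converge?
2) How large can its error remain when it does not?
3) Which acceptance tests make it converge on every training set?

## III. Weak Classifiers

A random perceptron is $h(x)=\operatorname{sgn}(w^T(x-x_0))$, where $w$ and $x_0$ are independent and uniform on $D$. This is the sampler of [1], with the random point of $D$ taken to be uniform. Its law $\mu$ is invariant under $h\mapsto-h$ and under the symmetries of the cube.

We regard a point $x$ as the function $\chi_x(h)=h(x)$ in $L^2(\mu)$. If $\sigma(x,x')=\Pr(h(x)\ne h(x'))$, then $\langle\chi_x,\chi_{x'}\rangle=1-2\sigma(x,x')$.

*Lemma 1:* The functions $\chi_x$ of distinct interior points are linearly independent. Under any weighting of a training set, $h$ has edge at least $1/N$ with positive probability.

*Proof:* Order the distinct points along a generic direction. Each dichotomy that is positive from the $i$th point onward has positive probability, as does its negative. These sign vectors are linearly independent. The label vector is a signed sum of at most $N$ of them: one for each change of label, and possibly the constant one. The label vector has edge one, so some term has edge at least $1/N$. Q.E.D.

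Thus every training set satisfies the weak learning hypothesis when $\nu\ge2N$. AdaBoost, supplied with random perceptrons of edge at least $2/\nu$, then reaches zero training error after $O(\nu^2\ln N)$ accepted classifiers [5].

For $d\ge2$ we also need a local description of $\mu$. The unit normal $u=w/|w|$ and the offset $u^Tx_0$ have a joint density. Let $q_x(u)$ be its value at the hyperplane through $x$ with normal $u$. For interior $x$ it is positive, jointly continuous, and even in $u$. Put

$$|v|_x=\int q_x(u)\,|u^Tv|\,du,\qquad V_x(v)=\int q_x(u)\operatorname{sgn}(u^Tv)\,u\,du.$$

Then $|\cdot|_x$ is a strictly convex norm with gradient $V_x$. Integrating over the offset gives, locally uniformly,

$$\sigma(x,x+\delta v)=\delta|v|_x+o(\delta),\qquad \nabla_x\sigma(x,x')=V_x(x-x')\quad(x\neq x').\tag{1}$$

Given $h(x)=-1$ and $h(x+\delta v)=1$, the law of $u$ tends in total variation, as $\delta\to0$, to the law with density proportional to $q_x(u)\max(u^Tv,0)$. Writing $E_{x,v}$ for expectation under this limit, we have

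$$E_{x,v}\operatorname{sgn}(u^Tv')=v^TV_x(v')/|v|_x.\tag{2}$$

If $v$ and $v'$ are linearly independent, so are $V_x(v)$ and $V_x(v')$. Indeed, their sum has positive inner products with both $v$ and $v'$, while their difference has inner products of opposite signs.

## IV. Algorithm

### A. Cares and Acceptance Tests

Time counts draws. Let $f_t$ be the sum of the $K_t$ classifiers accepted among the first $t$ draws. The combined classifier is the sign of $f_t$. A sample is a care if its fraction of correct votes is at most a threshold $\theta\ge\frac12$, that is, if

$$y_nf_t(x_n)\le\rho K_t,\qquad \rho=2\theta-1.$$

Tied samples thus count as unlearned. The inequality in [1] is strict, which makes no difference to our proofs when $\theta>\frac12$. The range recommended there is $\frac12\le\theta\le\frac12+1/\nu$.

If there are no cares, the algorithm stops with zero training error. Otherwise it draws $h$, computes its edge $e_t(h)$ on the cares, and accepts it with probability $\psi(e_t(h))$. We call $\psi:[-1,1]\to[0,1]$ a *test* if it is nondecreasing, nonconstant, and continuous at $\pm1$. There are two main examples.

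1) The *threshold test* of [1] accepts when $e\ge2/\nu$. For $\nu\ge2N$ it acts as the *sign test*, which accepts when $e>0$.
2) The *$k$-care test*, for odd $k$, draws $k$ cares independently and accepts if $h$ is correct on most of them. For $k=1$ it has $\psi(e)=(1+e)/2$.

### B. The Mean Step

Let $\phi(e)=(\psi(e)-\psi(-e))/2$ be the odd part of the test. Put $G_t(h)=\phi(e_t(h))$, with $G_t=0$ after stopping. By the symmetry of $\mu$, the conditional mean of $f_{t+1}(x)-f_t(x)$ is $\langle G_t,\chi_x\rangle$. Hence

$$f_t(x)=\langle F_t,\chi_x\rangle+\xi_t(x),\qquad F_t=\sum_{s<t}G_s,\tag{3}$$

where $\xi_t(x)$ is a martingale whose increments lie in predictable intervals of length two. The Hoeffding–Azuma inequality gives

$$\Pr\Big(\max_{t\le T}|\xi_t(x)|\ge a\Big)\le2e^{-a^2/2T}.\tag{4}$$

## V. Theoretical Analysis

### A. The Results

Theorem 1 gives convergence on the line, and in every dimension when $\phi$ is linear. Theorems 2 and 3 show that the threshold test fails in the plane, first on simple data and then with error close to one. Theorem 4 characterizes the tests that always work.

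### B. Two Cases of Convergence

Let
$$\Lambda=\min\{\|g\|^2:\ y_n\langle g,\chi_{x_n}\rangle\ge1\text{ for all }n\}.$$
This is finite by Lemma 1.

*Theorem 1:* Suppose that either

a) $d=1$ and $\beta=\phi(1/N)>0$, or

b) $d$ is arbitrary and $\phi(e)=\beta e$.

Let $\rho\le\beta/(4\Lambda)$, $0<\eta<1$, and $T>50\Lambda^2\beta^{-2}\ln(2N/\eta)$. Then the algorithm stops within $T$ draws with probability at least $1-\eta$.

The proof is in Appendix A. Case a) covers the threshold test, with $\beta=\frac12$, for every $\nu\ge\max(2N,16\Lambda)$ and every recommended $\theta$.

### C. A Ring Around a Cluster

*Theorem 2:* There is a planar training set, with the positive samples at the vertices of a regular polygon and the negative samples at four points near its center, that has the following property. For all sufficiently large $\nu$ and all $\theta\in[\frac12,\frac12+1/\nu]$, with positive probability the threshold test leaves every positive sample misclassified from some time on. The property survives small displacements of the points. For $d=3$ it holds for a linearly separable training set.

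The proof is in Appendix B, and the mechanism is simple. A half-plane contains most of the ring only if it contains the center. So when the ring samples are the cares, the accepted classifiers vote positive at the center, where the other class lies. The inner points then become cares and undo those votes. On average they are farther from one another than from the center, so undoing takes slightly more than one classifier for each classifier added. Seen from the ring, the two kinds of step nearly cancel, and the surplus is negative.

### D. Error Close to One

*Theorem 3:* For every $\eta>0$ there are a planar training set and a number $\nu_0$ such that the following holds for the threshold test, for all $\nu\ge\nu_0$ and $\theta\in[\frac12,\frac12+1/\nu]$. With probability at least $1-\eta$:

1) every draw has conditional probability at least $1/3$ of being accepted;
2) from some time on, more than $(1-\eta)N$ samples are misclassified.

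Weak classifiers are therefore plentiful throughout the run, and each accepted one beats chance on the cares. Their combination is still far worse than a random guess.

### E. The Tests That Always Work

*Theorem 4:* Let $d\ge3$, and let $\psi$ be a test.

1) If $\phi$ is linear, then on every training set the algorithm stops almost surely, for all $\theta$ sufficiently close to $\frac12$.
2) If $\phi$ is not linear, then for every $\eta>0$ there is a training set on which, for all $\theta$ sufficiently close to $\frac12$, the training error is positive at all times with probability at least $1-\eta$.

Part 1) follows from Theorem 1. Part 2) and Theorem 3 come from one construction, given in Appendixes C and D.

For the $k$-care test, $\phi$ is a polynomial of degree $k$. That test therefore learns every training set if and only if $k=1$.

## VI. Conclusions

Selecting random hyperplanes on the cares is a boosting method on the line and is not one in the plane. The repair is to test each hyperplane on a single random care, which also makes the test cheaper. Up to a constant factor in the mean step, no other repair of the test works in three or more dimensions.

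These are worst-case results, and they do not conflict with the experiments in [1]. The counterexamples use repeated samples and a large $\nu$, and those of Theorems 3 and 4 use widely separated scales. We do not know whether Theorem 4 holds for $d=2$, or how often the failure occurs on samples from a smooth distribution.

## Appendix A
## Proof of Theorem 1

*Proof:* We first show that, until the algorithm stops,

$$G_t=\sum_{n\text{ a care}}c_{t,n}\,y_n\chi_{x_n},\qquad c_{t,n}\ge0,\qquad c_t:=\sum_nc_{t,n}\ge\beta.\tag{5}$$

In case b) this follows from the definition of the edge.

In case a), let $h_p(x)=\operatorname{sgn}(x-p)$. The step function $p\mapsto e_t(h_p)$ jumps only at cares, and at a care with label $y$ its jump has sign $-y$. Since $\phi$ is nondecreasing, the jump of $G_t(h_p)$ there is $-2yc$ for some $c\ge0$. Use these numbers $c$ as coefficients, dividing each among the copies of its point.

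The two sides of the identity in (5), evaluated at $h_p$, then differ by a constant. Both are odd in $h$, so this constant takes opposite values near $p=-1$ and $p=1$, and must be zero. Oddness also gives the identity at $-h_p$. Finally, $c_t\ge\|G_t\|_\infty\ge\phi(1/N)$ by Lemma 1.

Let $a=\sqrt{2T\ln(2N/\eta)}\ge1$. By (4), with probability at least $1-\eta$ we have $|\xi_t(x_n)|\le a$ for all $n$ and $t\le T$. Suppose that this holds and that the algorithm makes $T$ draws.

Every care satisfies $y_n\langle F_t,\chi_{x_n}\rangle\le\rho T+a$. Also $\|G_t\|^2\le c_t/2$, because $\|G_t\|\le\min(c_t,\frac12)$. With $W=\sum_{t<T}c_t$, we obtain

$$\|F_T\|^2=\sum_{t<T}\big(\|G_t\|^2+2\langle F_t,G_t\rangle\big)\le W\big(\tfrac12+2\rho T+2a\big).$$

Taking the inner product of $F_T$ with the minimizer that defines $\Lambda$ gives $W\le\sqrt\Lambda\,\|F_T\|$. Hence $\beta T\le W\le\Lambda(\frac12+2\rho T+2a)$. The bound on $\rho$ yields $\beta T\le5\Lambda a$, that is, $T\le50\Lambda^2\beta^{-2}\ln(2N/\eta)$. This contradicts the choice of $T$. Q.E.D.

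## Appendix B
## Proof of Theorem 2

All our counterexamples contain heavily repeated samples that dictate the step whenever they are cares. The next lemma shows that, in the long run, they act as an orthogonal projection.

*Lemma 2:* Let $U_1,\dots,U_J$ be linearly independent vectors in a Hilbert space. Let $g=M+\sum c_jU_j$ be orthogonal to all of them, with $c_j\ge0$. Consider a sequence of steps, each equal to $M$ (a *free* step), to some $U_j$, or to $-U_j$ for a $j$ with $c_j=0$. Among the first $t$ steps, let $S_t$ be their sum, $\tau_t$ the number of free steps, and $n_j(t)$ the signed number of steps $\pm U_j$. Suppose that $H\ge0$ and that at every time $s<t$:

1) a nonfree step $U$ satisfies $\langle S_s,U\rangle\le H$;
2) at a free step, $\langle S_s,U_j\rangle\ge-H$ whenever $c_j>0$.

Then $\|S_t-\tau_tg\|$ and all $|n_j(t)-c_j\tau_t|$ are $O(\sqrt{t(H+1)})$, with a constant depending only on the $U_j$ and $c_j$.

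*Proof:* Put $W_s=S_s-\tau_sg=\sum_j(n_j(s)-c_j\tau_s)U_j$. Then $\langle W_s,U_j\rangle=\langle S_s,U_j\rangle$. A nonfree step adds $U$ to $W_s$, and a free step adds $-\sum c_jU_j$. In both cases $\|W_s\|^2$ grows by at most $O(H+1)$. Sum over $s$ and use linear independence. Q.E.D.

*Proof of Theorem 2:* Let $d=2$ or $3$, and work in the plane of the first two coordinates.

*1) The training set.* Let $z_1,\dots,z_4$ be the points $(\pm r,0)$ and $(0,\pm r)$. By symmetry, the projection of $\chi_0$ on the span of the $\chi_{z_j}$ is $\frac C4\sum\chi_{z_j}$. By (1),

$$C=\frac{1-2\sigma(0,z_1)}{1-\frac12\sum_j\sigma(z_1,z_j)}=1+\gamma r+o(r),\qquad\gamma=|(1,1)|_0-|(1,0)|_0.$$

Strict convexity and symmetry give $\gamma>0$. Uniformly for $b$ on the circle of radius $\frac12$, (1) also gives $\frac14\sum\sigma(z_j,b)=\sigma(0,b)+o(r)$. Therefore

$$\Big\langle\chi_0-\frac C4\sum\chi_{z_j},\ \chi_b\Big\rangle=-\gamma r\,(1-2\sigma(0,b))+o(r).$$

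We have $\sigma(0,b)<\frac12$, since a slab between $0$ and $b$ contains less than half of $D$. Fix $r$ so small that this inner product is negative on the whole circle.

Inscribe a regular $k$-gon in the circle, with $k$ even. Put $M=\frac12\operatorname{sgn}\sum_b\chi_b$, the sum being over its vertices. For almost every $h$, each $h(b)+h(-b)$ is zero or $2h(0)$, and the latter occurs for some vertex once $k$ is large. So $M\to\chi_0/2$ in $L^2(\mu)$.

Put $U_j=-\chi_{z_j}/2$, and let $g=M+\sum c_jU_j$ be orthogonal to the $U_j$. For a large fixed $k$,

$$c_j>0\ \text{ for all }j,\qquad\langle g,\chi_b\rangle<0\ \text{ for every vertex }b.\tag{6}$$

Give each vertex label $+1$ and multiplicity one. Give $z_j$ label $-1$ and multiplicity $2^{j-1}(k+1)$, so that it outweighs all lighter points together. Let $\nu\ge2N$. If $z_j$ is the heaviest care, then $G_t=U_j$. If the cares are exactly the vertices, then $G_t=M$.

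*2) Entering the trap.* Fix an integer $I$, and suppose that $2kI\rho<1$. Suppose that $f_t=0$ at the $z_j$ and $f_t\le0$ on the ring, as at time zero. A draw that is negative on all samples is accepted, after which the cares are exactly the vertices. A draw that is negative at one vertex and positive on all other samples is then accepted.

These two draws lower $f_t$ by two at that vertex and change nothing else. So with positive probability, after $2kI$ draws, $f_t$ is zero at the $z_j$ and $-2I$ on the ring.

*3) Staying in it.* Restart the clock and the decomposition (3) at that moment. Let $\zeta>0$ and $\rho\le\zeta$. By (4) there is an $R$, independent of $I$, such that with probability at least $\frac12$ we have $|\xi_t(x_n)|\le\zeta t+R$ for all $t$ and $n$.

On this event, as long as all vertices have remained cares, Lemma 2 applies with $H=2\zeta t+R+1$. Since $t=\tau_t+\sum n_j(t)$, the lemma and (6) give, at every vertex,

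$$f_t(b)\le-2I-ct+O(\sqrt\zeta\,t)+R'.$$

Here $c>0$ and the implied constant depend only on the training set, and $R'$ does not depend on $I$. Choose $\zeta$ small, then $I>R'/2$, and then $\nu$ large. By induction, all vertices stay misclassified forever.

We used only (6) and the fact that a hyperplane can cut each vertex off from all other points. Both survive small displacements. For $d=3$, lifting the ring slightly out of the plane makes the classes linearly separable. Q.E.D.

## Appendix C
## Three Clusters With an Adverse Drift

The training sets for Theorems 3 and 4 are built around the vertices of a triangle. This appendix chooses the triangle. It also finds directions at each vertex along which the vote tends to decrease.

### A. Frames

A *frame* consists of three noncollinear interior points $a_j$, three unit vectors $\ell_j$, and positive masses with $m_1+m_2+m_3=1$. We require $\phi$ to be continuous at every $\pm m_1\pm m_2\pm m_3$. Define

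$$M=\phi\Big(\sum m_j\chi_{a_j}\Big),\qquad g=M-\sum C_j\chi_{a_j},$$

where the $C_j$ make $g$ orthogonal to each $\chi_{a_j}$.

Let $\Omega_0$ be the event that $h$ is constant on the triangle, and $\Omega_j$ the event that it separates $a_j$ from the other two vertices. Let $\pi_i=\mu(\Omega_i)$ and $\lambda_i=\pi_i^{-1}/\sum_{i'=0}^3\pi_{i'}^{-1}$. Let $\chi^*$ be the majority of the three $\chi_{a_j}$.

The odd functions of three signs form a four-dimensional space. Within it, the orthogonal complement of the $\chi_{a_j}$ is spanned by $\chi^*(\sum_{j\ge1}1_{\Omega_j}/\pi_j-1_{\Omega_0}/\pi_0)$. Projecting $M$ on this function gives

$$g=\Delta\,\chi^*\Big(\sum_{j\ge1}\lambda_j1_{\Omega_j}-\lambda_01_{\Omega_0}\Big),\qquad\Delta=\sum_j\phi(1-2m_j)-\phi(1).\tag{7}$$

Comparing $M-g$ on $\Omega_0$ and on $\Omega_j$ gives

$$2C_j=\phi(1)-\phi(1-2m_j)+(\lambda_0+\lambda_j)\Delta.\tag{8}$$

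The right side is a convex combination of $\phi(1)-\phi(1-2m_j)$ and $\sum_{l\ne j}\phi(1-2m_l)$. Both are nonnegative because $\phi$ is odd and nondecreasing. Hence $C_j\ge0$.

Now fix $j$. For a hyperplane through $a_j$ with normal $u$, put

$$\varepsilon_j=\operatorname{sgn}(u^T\ell_j),\qquad\varepsilon_l=\operatorname{sgn}(u^T(a_l-a_j))\quad(l\ne j).$$

For $\alpha\in[-1,1]$, let $L=\alpha m_j\varepsilon_j+\sum_{l\ne j}m_l\varepsilon_l$. Extend $\phi$ by constants outside $[-1,1]$. For $\kappa\ge0$, let $Q_j(\alpha,\kappa)$ be the set of odd functions $A(\varepsilon_1,\varepsilon_2,\varepsilon_3)$ that lie pointwise between the left limit of $\phi$ at $L-\kappa$ and its right limit at $L+\kappa$.

We call the frame *adverse* if for every $j$ and $\alpha$ there is a unit vector $v=v_j(\alpha)$ such that

$$E_{a_j,v}\,\varepsilon_j=0,\qquad E_{a_j,v}\Big[A-\sum_{l\ne j}C_l\varepsilon_l\Big]<0\quad\text{for all }A\in Q_j(\alpha,0).\tag{9}$$

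The compact sets $Q_j(\alpha,\kappa)$ decrease to $Q_j(\alpha,0)$ as $\kappa\downarrow0$. Also $Q_j(\alpha',\kappa)\subset Q_j(\alpha,2\kappa)$ when $|\alpha'-\alpha|\le\kappa$. By a finite covering of $[-1,1]$, we can therefore choose the vectors $v_j(\alpha)$ and a single $\kappa>0$ so that

$$E_{a_j,v}\Big[A-\sum_{l\ne j}C_l\varepsilon_l\Big]\le-\kappa\quad\text{for all }A\in Q_j(\alpha,\kappa).\tag{10}$$

### B. The Sign Test in the Plane

*Lemma 3:* For $d=2$ and $\phi=\frac12\operatorname{sgn}$, there is an adverse frame with the following additional property. The function $\Phi(x)=\langle g,\chi_x\rangle$ vanishes at an interior point $a_0$ outside the triangle, is continuously differentiable near $a_0$, and has $\nabla\Phi(a_0)\ne0$.

*Proof:* Take $m_j=1/3$, $a_1=(-r,0)$, $a_2=(r,0)$, and $a_3=(0,-r)$, with $r$ small. Then $\Delta=1$ and $\lambda_0<\lambda_j$. Fix $j$, and let $l,l'$ be the other indices. By (8),
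$$C_l+C_{l'}=(1+\lambda_0-\lambda_j)/2<\tfrac12.$$

Write $V=V_{a_j}$. The vectors $V(a_l-a_j)$ and $V(a_{l'}-a_j)$ are independent. By (2), some unit vector $v$ therefore has $E\varepsilon_l=E\varepsilon_{l'}<0$, where $E=E_{a_j,v}$. The function $v^TV(\cdot)$ changes sign on the segment from $a_l-a_j$ to $-(a_{l'}-a_j)$. Let $\ell_j$ be the direction of a zero on this segment. Then $E\varepsilon_j=0$, and $\varepsilon_j=\varepsilon_l$ whenever $\varepsilon_l\ne\varepsilon_{l'}$.

Let $A\in Q_j(\alpha,0)$. When $\varepsilon_l=\varepsilon_{l'}$, we have $A=\varepsilon_l/2$. When they differ, oddness makes $A$ a fixed multiple of $\varepsilon_l$. So $A=\frac14(\varepsilon_l+\varepsilon_{l'})+c(\varepsilon_l-\varepsilon_{l'})$ almost surely, for some constant $c$. The second expectation in (9) equals $(\frac12-C_l-C_{l'})E\varepsilon_l<0$, and the frame is adverse.

To find $a_0$, let $x$ be such that the segments $xa_3$ and $a_1a_2$ cross. Put $\gamma_i=\Pr(\chi_x\ne\chi^*\mid\Omega_i)$. No line separates $\{x,a_3\}$ from $\{a_1,a_2\}$, so $\gamma_3=0$. By (7), $\Phi(x)$ is a fixed positive multiple of $1-\gamma_1-\gamma_2+\gamma_0$. Checking the other splits of the four points gives

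$$2\pi_1\gamma_1=\sigma(x,a_3)+\sigma(a_1,a_2)-\sigma(x,a_1)-\sigma(a_2,a_3),$$
$$2\pi_0\gamma_0=\sigma(x,a_1)+\sigma(x,a_2)-\sigma(a_1,a_2),$$

and a symmetric formula for $\gamma_2$. So $\Phi$ is continuously differentiable in this region.

Take $x=(0,ry)$ with $y>0$. By symmetry, $\gamma_1=\gamma_2$ and $2\pi_1=\sigma(a_1,a_2)$. Put $\Psi(y)=|(1,y)|_0/|(1,0)|_0$. By (1), as $r\to0$,

$$1-\gamma_1-\gamma_2+\gamma_0\ \longrightarrow\ \Psi(y)-y+\Psi(1)-2,$$

together with the first derivative in $y$, locally uniformly.

Strict convexity gives $1<\Psi(1)<2$, so the limit is positive near $y=0$. The function $\Psi$ is even and differentiable, and $\Psi(y)=y\Psi(1/y)$. Hence $\Psi(y)-y\to0$ as $y\to\infty$, and the limit is eventually negative. Being convex, it has a zero with negative derivative. This zero persists for small $r$ and gives $a_0$. Q.E.D.

### C. Nonlinear Tests in Three or More Dimensions

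*Lemma 4:* If $d\ge3$ and $\phi$ is not linear, an adverse frame exists.

*Proof:* Suppose that $\Delta=0$ for almost all masses. Then
$$\phi(x)+\phi(y)+\phi(1-x-y)=\phi(1)$$
almost everywhere on $\{x<1,\ y<1,\ x+y>0\}$. Applying $\partial_x\partial_y$ in the sense of distributions gives $\phi''=0$ on $(-1,1)$. Since $\phi$ is odd, monotone, and continuous at $\pm1$, it would then be linear.

So $\Delta\ne0$ on a set of positive measure. As $\phi$ has only countably many discontinuities, we can choose distinct masses in this set such that:

1) $\phi$ is continuous at all $\pm m_1\pm m_2\pm m_3$;
2) no two discontinuities differ by $2m_l$ or by $2(m_l\pm m_{l'})$, for $l\ne l'$.

Put the triangle in the plane of the first two coordinates, and let every $\ell_j$ be the third coordinate vector. Fix $j$, with other indices $l,l'$, and consider unit vectors $v\perp\ell_j$. By reflection in the third coordinate, $\varepsilon_j$ is a fair sign independent of $(\varepsilon_l,\varepsilon_{l'})$ under $E=E_{a_j,v}$. Write an odd function as
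$$A=\sum_iA_i\varepsilon_i+A'\varepsilon_1\varepsilon_2\varepsilon_3.$$
Then $EA=A_lE\varepsilon_l+A_{l'}E\varepsilon_{l'}$.

The vectors $V_{a_j}(a_l-a_j)$ and $V_{a_j}(a_{l'}-a_j)$ are independent and orthogonal to $\ell_j$. By (2), the pair $(E\varepsilon_l,E\varepsilon_{l'})$ takes every direction as $v$ varies. Each $Q_j(\alpha,0)$ is compact and convex. By separation, (9) holds for all $\alpha$ as soon as $(C_l,C_{l'})$ lies outside

$$Z_j=\{(A_l,A_{l'}):\ A\in Q_j(\alpha,0),\ -1\le\alpha\le1\}.$$

The set $Z_j$ does not depend on the triangle, and it has zero area. To see the latter, identify $A$ with its four values at $\varepsilon_j=1$. These values are nondecreasing in $\alpha$. For each $\alpha$, at most one of them is not uniquely determined, by 2). The resulting subset of $R^4$ is thus totally ordered coordinatewise. It is a Lipschitz image of a subset of the line, with the sum of the coordinates as parameter, and $Z_j$ is a linear image of it.

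The map $\pi\mapsto\lambda$ is a smooth involution of the open simplex. Since $\Delta\ne0$, (8) shows that $(\pi_1,\pi_2,\pi_3)\mapsto(C_1,C_2,C_3)$ is a diffeomorphism onto its image. Almost every triple $(\pi_1,\pi_2,\pi_3)$ therefore avoids the three sets $Z_j$.

It remains to realize every sufficiently small positive triple by a triangle, that is, to arrange $\sigma(a_j,a_l)=\pi_j+\pi_l$. Put $a_1=0$, and put $a_2$ on the first axis with $\sigma(0,a_2)=\pi_1+\pi_2$. Move $a_3$ through half a turn along the planar curve $\sigma(0,a_3)=\pi_1+\pi_3$. Because $\sigma$ is additive along lines, $\sigma(a_2,a_3)$ runs from $|\pi_2-\pi_3|$ to $2\pi_1+\pi_2+\pi_3$. It equals $\pi_2+\pi_3$ at some position off the axis. Q.E.D.

## Appendix D
## Proofs of Theorems 3 and 4

*Proof:* For Theorem 3 we take $\nu\ge2N$, so that the test is the sign test, and we use Lemma 3. For part 2) of Theorem 4 we use Lemma 4, and omit the pins and passengers defined below, with every statement about them.

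Let $k$ be a large integer. Throughout, $o(1)$ tends to zero as $k\to\infty$, uniformly in time and in the lengths chosen in Step 2.

*1) The training set.* Split $k=k_1+k_2+k_3$ with $k_j/k\to m_j$. There are four kinds of points.

- The *sites* of cluster $j$ are $z=a_j+ik^{-2}\ell_j$, for $1\le i\le k_j$. They have label $-1$. The $k$ sites have multiplicities $k^2,k^3,\dots,k^{k+1}$, in any order.
- Each site has a *satellite* $b=z+\delta v_j(\alpha)$, where $\alpha=1-2i/k_j$. It has label $+1$ and multiplicity one.
- The two *pins* are $a_0$, with label $+1$, and a nearby point $a_0'$, with label $-1$. Each has multiplicity $k^{k+2}$.
- There are $k^{k+3}$ pairs of *passengers* $a_0+\delta v^\pm$, with labels $\pm1$ and multiplicity one.

The unit vectors $v^\pm$ lie at angle $\omega$ on either side of a fixed vector orthogonal to $\nabla\Phi(a_0)$, so that $(v^\pm)^T\nabla\Phi(a_0)=\mp|\nabla\Phi(a_0)|\sin\omega$. The small constant $\omega$ is independent of $k$ and is fixed in Step 6. Each satellite and each passenger pair has its own length $\delta$.

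The sites and satellites will sustain the drift $g$, and the pins will hold $f_t(a_0)$ near zero. The passengers make up a fraction $1-o(1)$ of the samples. They will be carried to the wrong side in pairs whose contributions to the edge cancel.

*2) The lengths and a good event.* A *probe* is a pair $(x,x')$ consisting of a site and its satellite, or of $a_0$ and a passenger. For a given probe, put $\sigma=\sigma(x,x')$ and $\Gamma_t=f_t(x')-f_t(x)$. Let $E^*$ denote expectation over $h$ given $h(x)=-1$ and $h(x')=1$. Since $G_s$ is odd,

$$\Gamma_t-2\sigma\sum_{s<t}E^*G_s\tag{11}$$

is a martingale. Its increments have conditional variance at most $4\sigma$. By Doob's inequality on dyadic blocks, the probability that it exceeds $\sigma t/k$ in absolute value at some $t\ge T$ is at most $16k^2/(\sigma T)$.

Put $Y_t=(f_t(a_0)+f_t(a_0'))/2$, which is an integer. By the Hoeffding–Azuma inequality there is an $R\ge1$, depending only on $k$ and $\eta$, such that with probability at least $1-\eta/3$:

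(G1) For all $t$, $|\xi_t(x)|\le Rt^{2/3}$ at all sites and pins, and the martingale part of $|Y_t|$ obeys the same bound.

Number the passenger pairs first and the sites after them, and call these the *levels* $i=1,2,\dots$. Start with $\delta_0=k^{-2}$ and an integer $T_0\ge(kR)^3$. At level $i$, first choose the length $\delta_i\le\delta_{i-1}/k$ so small that the first $T_{i-1}$ draws are unlikely to separate its probes. Then choose $T_i\ge kT_{i-1}$ so large that, for its probes, $16k^2/(\sigma T_i)$ is small and

$$Rt^{2/3}\le\sigma t/k\qquad(t\ge T_i).\tag{12}$$

There are finitely many levels, so we can arrange that with probability at least $1-\eta/3$:

(G2) For every probe of every level $i$, $\Gamma_t=0$ for $t\le T_{i-1}$, and (11) is at most $\sigma t/k$ in absolute value for $t\ge T_i$.

Level $i$ is *waiting* before $T_{i-1}$ and *finished* from $T_i$ on. At any time, at most one level is neither.

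Let $T^*$ be the last $T_i$. By (12), $1/T^*\le\sigma/k$ for every probe. Place $a_0'$ at a distance from $a_0$ smaller than every $\delta_i/k$, and so close that $\sigma(a_0,a_0')T^*\le\eta/3$. The maximal inequality for averages of independent, identically distributed variables shows that with probability at least $1-\eta/3$:

(G3) For all $t$, at most $t/T^*$ of the first $t$ draws separate the pins.

The training set is now fixed, and none of these estimates depends on $\theta$ or $\nu$. Assume $\rho\le1/T^*$. For Theorem 3, this is ensured by $\nu_0=2\max(N,T^*)$. From here on we assume (G1)–(G3), and the argument is deterministic.

*3) The induction.* We prove the following for all $t$, with positive constants $B$ and $c_1$ independent of $k$.

(I1) All but at most $B$ sites have $\Gamma_t\le0$.

(I2) Every finished passenger, with label $y$, has $y\Gamma_t\le-c_1\sigma t$.

(I3) $|f_t(a_0)|\le3t/T^*+3Rt^{2/3}$.

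By (I1), some satellite has a vote no larger than its site, so one of the two is misclassified and the algorithm has not stopped. By (I2), (I3), and (12), every finished passenger $p$ satisfies

$$yf_t(p)\le(6/k-c_1)\sigma t<0.\tag{13}$$

Both members of a finished pair are therefore cares. A waiting passenger has the same vote as both pins, so it is a care exactly when the pin with its label is.

The three claims hold at time zero. Assume that they hold at all times $s<t$.

*4) Three kinds of step.* Classify each time $s<t$, and assign it an ideal step $\bar G_s$, as follows.

- If exactly one pin is a care, with label $y$, then $s$ is a *pin step* and $\bar G_s=y\chi_{a_0}/2$.
- Otherwise, if some site is a care and $z$, in cluster $j$, is the heaviest one, then $s$ is a *$z$-step* and $\bar G_s=-\phi(1)\chi_{a_j}$.
- Otherwise $s$ is *free* and $\bar G_s=M$.

We claim that

$$\|G_s-\bar G_s\|=o(1).\tag{14}$$

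With probability $1-o(1)$, $h$ is constant on each of the four clusters around $a_0,\dots,a_3$. For such an $h$, consider the sum of $y_nh(x_n)$ over the cares.

The finished passenger pairs cancel. At a pin step, the waiting passengers reinforce the pin, which outweighs everything else. At any other step, the cluster at $a_0$ contributes at most one in absolute value. At a $z$-step, $z$ then outweighs the rest by a factor of order $k$. At a free step, all sites have negative votes, so all but $B$ satellites are cares by (I1). Now (14) follows from the continuity of $\phi$ at the points $\pm m_1\pm m_2\pm m_3$, which include $\pm1$. When passengers are present, only the sign of the sum matters.

*5) Counting the steps.* Put $\Theta_s=\rho K_s-(f_s(a_0)-f_s(a_0'))/2$, so that $|\Theta_s|\le2s/T^*$. The pin $a_0$ is a care when $Y_s\le\Theta_s$, and $a_0'$ is a care when $-Y_s\le\Theta_s$. Outside pin steps, therefore, $|Y_s|\le2s/T^*$.

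At a pin step, $Y_s$ is a nonzero integer whose sign is opposite to the label of the care. By (14), the conditional mean increment of $|Y_s|$ is then $-\frac12+o(1)\le-\frac14$. Going back to the last time that was not a pin step and using (G1), we get
$$|Y_t|\le2t/T^*+1+2Rt^{2/3}.$$
Together with (G3), this proves (I3).

For $t<T_0$ every level is waiting, and (I1) and (I2) are immediate. Let $t\ge T_0$, so that $Rt^{2/3}\le t/k$. Since $|Y_t|\ge0$ and its increments are at most one, the drift bound shows that at most $(\frac45+o(1))t$ steps are pin steps.

Put $S_s=\sum_{s'<s}\bar G_{s'}$. By (3), (G1), and (14), we have $f_s(x)=\langle S_s,\chi_{a_j}\rangle+o(1)t$ for every $s\le t$ and every site or pin $x$ in the cluster at $a_j$. So Lemma 2 applies with $H=o(1)t$. Its vectors are $-\phi(1)\chi_{a_j}$, with coefficients $C_j/\phi(1)$, for $j=1,2,3$, and $\chi_{a_0}/2$, with coefficient zero. The last is orthogonal to $g$ because $\Phi(a_0)=0$. We obtain

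$$\phi(1)n_j(t)=C_j\tau_t+o(1)t\quad(j=1,2,3),\qquad n_0(t)=o(1)t,\tag{15}$$

where $n_0(t)$ is the signed number of pin steps. In particular, $S_t=\tau_tg+o(1)t$ pointwise in $h$. With the bound on the number of pin steps, (15) also gives $\tau_t\ge c_0t$ for large $k$. The constant $c_0>0$ depends only on $\phi$ and the frame.

*6) The passengers.* Consider a finished passenger of level $i$, with label $y$ and direction $v$. Let $v'$ be the other passenger direction. The times before $T_{i-1}\le t/k$ contribute $o(1)t$ to $\sum_{s<t}E^*G_s$. At later times, all earlier pairs are finished.

Condition on $h$ as in $E^*$. Then $h=1$ at all earlier passengers in direction $v$. The same holds in direction $v'$ unless $u^Tv'\le1/k$. That exception forces $0<u^Tv\le2\omega+1/k$. The conditional density of $u$ is $O(u^Tv)$, so the exception has probability $O(\omega^2)+o(1)$.

With probability $1-o(1)$, moreover, $h=-1$ at both pins and all later passengers, and $h$ is constant on each of the other three clusters. Outside these exceptions the earlier pairs cancel, and the pair itself contributes at most two. The reasoning of Step 4 then gives $G_s(h)=\bar G_s(h)$. Thus

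$$\sum_{s<t}E^*G_s=\tau_tE^*g+\big(O(\omega^2)+o(1)\big)t.$$

By (1),
$$yE^*g=y\,\frac{\Phi(a_0+\delta_iv)-\Phi(a_0)}{2\sigma}=-\frac{|\nabla\Phi(a_0)|\sin\omega}{2|v|_{a_0}}+o(1).$$

Since $\tau_t\ge c_0t$, the term of order $\omega$ dominates once $\omega$ is a small enough constant. Now (G2) gives (I2) for large $k$.

*7) The sites.* Consider a finished site $z$ of level $i$ in cluster $j$, and write $E=E_{a_j,v_j(\alpha)}$. Again only times $s\ge T_{i-1}$ matter. At those times all passengers are finished. Outside pin steps, the cluster at $a_0$ then cancels exactly whenever $h$ is constant on it.

Under $E^*$, the law of $u$ is within $o(1)$ of its law under $E$. With probability $1-o(1)$:

- $h=\varepsilon_j$ at the sites beyond $z$ in direction $\ell_j$, and at their satellites;
- $h=-\varepsilon_j$ at the sites before $z$, and at their satellites;
- $h=\varepsilon_l$ on cluster $l$, for the other two indices $l$;
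- $h$ is constant on the cluster at $a_0$.

By (15), the pin steps contribute $o(1)t$ to $\sum E^*G_s$. A step of another site in cluster $j$ contributes $\pm\phi(1)E\varepsilon_j+o(1)$, which is $o(1)$ by (9). By (15), the steps of the other two clusters contribute
$$-\tau_t\sum_{l\ne j}C_lE\varepsilon_l+o(1)t.$$

At a free step $s$, let $k'\ge k-B$ be the number of satellites that are cares. Let $\iota_z\in\{0,1\}$ indicate whether the satellite of $z$ is one of them. On the event just described,
$$G_s=\phi\big((X_z+\iota_z)/k'\big),$$
where $X_z$ is the sum of $h$ over the other satellites that are cares. This $X_z$ is a linear form in $\varepsilon_1,\varepsilon_2,\varepsilon_3$, and $X_z/k'=L+o(1)$. Hence $A_s=\phi(X_z/k')$ belongs to $Q_j(\alpha,\kappa)$, and

$$E^*G_s\le EA_s+P_s(z)+o(1),$$
$$P_s(z)=\sum_{\varepsilon\in\{\pm1\}^3}\Big[\phi\Big(\frac{X_z+\iota_z}{k'}\Big)-\phi\Big(\frac{X_z-\iota_z}{k'}\Big)\Big].$$

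For fixed $\varepsilon$, $X_z$ is monotone along a cluster. It changes by $\iota_z+\iota_{z'}$ in absolute value between neighbors $z$ and $z'$. The intervals $[X_z-\iota_z,X_z+\iota_z]$ therefore abut, and the brackets telescope to at most $2\phi(1)\le1$. With eight sign patterns and three clusters, $\sum_zP_s(z)\le24$.

At nonfree times, put $P_s(z)=1$ if $s$ is a $z$-step and $P_s(z)=0$ otherwise. This bounds the contribution of the site's own steps and preserves $\sum_zP_s(z)\le24$. Adding all contributions, and using (10) and (G2), we find

$$\frac{\Gamma_t}{2\sigma}\le-\kappa c_0t+\sum_{s<t}P_s(z)+o(1)t.$$

For large $k$, a finished site can thus have $\Gamma_t>0$ only if $\sum_{s<t}P_s(z)\ge\kappa c_0t/2$. At most $48/(\kappa c_0)$ sites satisfy this. Waiting sites have $\Gamma_t=0$, and at most one site is neither waiting nor finished. So (I1) holds with $B=1+48/(\kappa c_0)$, which completes the induction.

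*8) Conclusion.* With probability at least $1-\eta$, (I1) holds at all times, so the training error is always positive. This proves part 2) of Theorem 4.

For Theorem 3, (13) shows that every passenger is misclassified at every time $t\ge T^*$. For large $k$ the passengers number more than $(1-\eta)N$. Finally, $|\bar G_t|=\frac12$ everywhere, so (14) gives $\mu(e_t=0)=o(1)$. Each draw is therefore accepted with conditional probability $\frac12-o(1)\ge\frac13$. Q.E.D.
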